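# NEARLY LINEAR TIME SOLVERS AND NULL-SPACE PRECONDITIONERS FOR OSEEN SYSTEMS AT BOUNDED MESH PÉCLET NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed finite element discretizations of the Oseen equations give nonsymmetric saddle point systems. The usual convergence bounds for these systems deteriorate with the Reynolds number, the viscosity contrast, or the shape of the domain. We prove that a randomized algorithm solves such a system to relative accuracy $\epsilon$ in $O((1+\mathrm{Pe})\,n\,\mathrm{polylog}(n)\log(1/\epsilon))$ exact arithmetic operations, where $n$ is the number of velocity unknowns and $\mathrm{Pe}$ is the mesh Péclet number. The bound is otherwise independent of the domain, the wind, and the elementwise viscosity and drag. We assume a quasi-uniform simplicial mesh, Dirichlet conditions, a viscous term in gradient form, a divergence-free wind, and a local inf-sup condition. The last always holds if the velocity degree exceeds the pressure degree by at least the space dimension. For piecewise constant pressures we obtain, at the same cost, null-space preconditioners that place every eigenvalue within $\epsilon$ of one, without forming the null-space matrix.

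**Key words.** saddle point systems, null-space method, Oseen equations, graph Laplacians, computational complexity

**AMS subject classifications.** 65F08, 65F10, 65N22, 68W20

## 1. Introduction

Our subject is the cost of solving

$$
\mathcal A\boldsymbol x=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}\boldsymbol u\\ \boldsymbol p\end{bmatrix}=\begin{bmatrix}\boldsymbol f\\ \boldsymbol g\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n},\tag{1.1}
$$

when this system is a finite element discretization of

$$
-\operatorname{div}(\nu\nabla u)+(w\cdot\nabla)u+\alpha u+\nabla p=f,\qquad \operatorname{div}u=0\quad\text{in }\Omega\subset\mathbb R^d.\tag{1.2}
$$

Here $\nu$ is the viscosity, $w$ is a divergence-free wind, and $\alpha$ is a drag coefficient or an inverse time step. Equation (1.2) includes the Stokes and Brinkman equations and the Picard linearization of the Navier–Stokes equations.

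If $B=[B_1\ B_2]$ with $B_1$ nonsingular, the null-space method [4] reduces (1.1) to a system with the matrix

$$
N=Z^TAZ,\qquad Z=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix}.\tag{1.3}
$$

Pestana and Rees [18] turned this reduction into a family of preconditioners built on an approximation $\widetilde N$ of $N$. For three of them, the nonunit eigenvalues of the preconditioned matrix are those of $\widetilde N^{-1}N$. They point to the $\mathcal F$-matrices of fluid flow and electrical networks [25] as a natural application, and they anticipate approximations that can be applied without forming $N$. It remains to find such an approximation with guaranteed quality and cost. Null-space methods for Darcy and Oseen problems are studied in [2, 15].

Schur complement preconditioners face the same difficulty. Mesh-independent bounds are available [9, 16], but their constants depend on the viscosity and the domain. Augmented Lagrangian methods [5, 10] are very robust in experiments at high Reynolds number, although they transfer the difficulty to the velocity block. Weighted commutator methods [20] perform well for large viscosity contrasts. For Stokes flow, the dependence on geometry is documented in [19], and adapted pressure norms are developed in [21, 27, 28]. Nested dissection is insensitive to these parameters, but classically costs $O(n^{3/2})$ operations in two dimensions and $O(n^2)$ in three [17].

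Nearly linear bounds are known for scalar problems. These include graph Laplacians [12, 23], finite element diffusion problems [6], and directed Laplacians [7]. On the other hand, some modest vector-valued generalizations are as hard as arbitrary linear systems [13]. We know of no earlier nearly linear bound for (1.1) that allows the Reynolds number to grow like $1/h$, or that allows arbitrary elementwise viscosities, even on a square.

We show in Theorem 5.1 that (1.1) can be solved to relative accuracy $\epsilon$ in

$$
O\big((1+\mathrm{Pe})\,n\,\mathrm{polylog}(n)\log(1/\epsilon)\big)
$$

operations, where

$$
\mathrm{Pe}=\max_T\frac{h\|w\|_{L^\infty(T)}}{\nu_T+h^2\alpha_T}\tag{1.4}
$$

and the maximum is over the elements. The assumptions are a quasi-uniform simplicial mesh, Dirichlet conditions, and the local inf-sup condition (2.3). The algorithm is randomized and uses exact arithmetic. Theorem 5.2 gives the corresponding $\widetilde N$ for piecewise constant pressures.

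The cost is therefore nearly linear whenever the mesh resolves the convection. It is nearly linear at every Reynolds number if artificial viscosity ensures that $\nu_T\ge h\|w\|_{L^\infty(T)}$. No global inf-sup constant enters the bound, and for the elements in Lemma 2.1(a) the coefficients may jump by any factor across any face.

We do not approximate a Schur complement. Instead we measure the skew-symmetric part of $\mathcal A$ against a graph Laplacian, and show that for every $s$ it can be replaced by a matrix with about $n/s$ nonzeros, with an error of about $s$. It thus splits into pieces of norm $2^j$ and size $n/2^j$. A multirate iteration visits the $j$th piece about $2^j$ times, so that each piece costs about $n$ operations in total.

Section 2 describes the discrete problem. Section 3 constructs the sparse approximations, and section 4 analyzes the iteration. The main theorems are proved in section 5, and section 6 concludes.

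## 2. The discrete problem

**2.1. Assumptions.** Let $d\ge2$, and let $\Omega$ be the interior of the union of a conforming simplicial mesh whose elements are connected through their faces. Every element $T$ has diameter at most $h$ and contains a ball of radius $\varrho h$. On $T$ the coefficients take constant values $\nu_T>0$ and $\alpha_T\ge0$. The wind is bounded and satisfies $\operatorname{div}w=0$ in the sense of distributions.

Velocities are continuous piecewise polynomials of degree $r$ that vanish on $\partial\Omega$. Pressures are piecewise polynomials of degree $k$, either discontinuous or, if $k\geq1$, continuous. One nodal pressure value is fixed at zero. We use Lagrange bases and identify functions with their coefficient vectors. The forms

$$
a(u,v)=\int_\Omega(\nu\nabla u:\nabla v+\alpha\,u\cdot v),\qquad
c(u,v)=\int_\Omega (w\cdot\nabla u)\cdot v,\qquad
b(v,q)=-\int_\Omega q\operatorname{div}v
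$$

have matrices $A_0$, $W$, and $B$, and $A=A_0+W$. The matrix $W$ is skew-symmetric because $\operatorname{div}w=0$.

Put $\theta=1+\mathrm{Pe}$ and $\mu_T=\nu_T+h^2\alpha_T$. For an interior face $F$ between $T$ and $T'$, let $n_F$ be the unit normal pointing out of $T$, let $[q]=q|_T-q|_{T'}$, and put $\mu_F=\max(\mu_T,\mu_{T'})$. Define

$$
\|v\|_a^2=a(v,v),\qquad \|v\|_0^2=\sum_T\frac{\mu_T}{h^2}\|v\|_T^2,\qquad
|q|_*^2=\sum_T\frac{h^2}{\mu_T}\|\nabla q\|_T^2+\sum_F\frac h{\mu_F}\|[q]\|_F^2,\tag{2.1}
$$

where the subscripts $T$ and $F$ denote $L^2$ norms. Errors are measured in the norm

$$
\|(v,q)\|_{\mathcal E}^2=\|v\|_a^2+\theta^{-2}|q|_*^2.\tag{2.2}
$$

We assume the local inf-sup condition

$$
\sup_{v\neq0}\frac{b(v,q)}{\|v\|_0}\ge\beta|q|_*\qquad\text{for all }q.\tag{2.3}
$$

This is a weighted form of the mesh-dependent condition used by Verfürth [26]. It implies $m\le n$, so the mesh has $O(n)$ elements.

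Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $d,r,k,\varrho,\beta$. The notation $\widetilde O(\cdot)$ also hides a fixed power of $\log n$. Real arithmetic, comparisons, square roots, and integer parts have unit cost. After a dilation we may and do take $h=1$. Elementwise inverse inequalities then give

$$
\sum_T\mu_T\|\nabla v\|_T^2\lesssim\|v\|_a^2\lesssim\|v\|_0^2.\tag{2.4}
$$

Unlike the usual inf-sup condition, (2.3) is insensitive to the shape of $\Omega$, as the standard bubble function argument shows.

**LEMMA 2.1.** *Condition (2.3) holds in the following cases.*

(a) *If $r\ge k+d$, it holds for all coefficients, with $\beta$ depending only on $d,r,\varrho$.*

(b) *For the Taylor–Hood pair ($r=2$, $k=1$, continuous pressure), it holds if every element has a vertex in $\Omega$. Here $\beta$ also depends on the largest ratio $\mu_T/\mu_{T'}$ over elements that touch.*

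*Proof.* Integration by parts gives

$$
b(v,q)=\sum_T\int_Tv\cdot\nabla q-\sum_F\int_Fv\cdot n_F\,[q].
$$

For an element, face, or edge $X$, let $\phi_X$ be the product of the piecewise linear hat functions of its vertices.

In case (a), extend $[q]$ constantly in the direction $n_F$, and take

$$
v=\sum_T\mu_T^{-1}\phi_T\nabla q-\tau\sum_F\mu_F^{-1}\phi_F[q]\,n_F,\qquad 0<\tau\le1.
$$

This field has degree at most $k+d$. Let $s_1^2$ and $s_2^2$ be the two sums in $|q|_*^2$. Since $\mu_F\ge\mu_T$ for $F\subset\partial T$, norm equivalence on each element gives $\|v\|_0\lesssim|q|_*$ and

$$
b(v,q)\ge c_0s_1^2+c_0\tau s_2^2-C_0\tau s_1s_2,
$$

with positive constants that depend only on $d,r,\varrho$. A small fixed $\tau$ proves (2.3).

In case (b), take $v=\sum_E\mu_E^{-1}\phi_E(t_E\cdot\nabla q)t_E$. The sum is over edges with an endpoint in $\Omega$, $t_E$ is the unit tangent, and $\mu_E$ is the value of $\mu$ on any element containing $E$. Then

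$$
b(v,q)=\sum_E\mu_E^{-1}(t_E\cdot\nabla q)^2\int_\Omega\phi_E\gtrsim|q|_*^2,
$$

because the edges at one vertex of an element form a uniformly conditioned basis of $\mathbb R^d$. Again $\|v\|_0\lesssim|q|_*$. ∎

**2.2. Stability relative to a graph Laplacian.** The Laplacian $L$ of a graph with edge weights $c_{ab}>0$ is defined by

$$
\|u\|_L^2=u^TLu=\sum_{\{a,b\}}c_{ab}(u_a-u_b)^2.
$$

A *grounded Laplacian* is obtained from the Laplacian of a connected graph by deleting the row and column of one vertex, called the ground. It is positive definite.

We use one graph for each velocity component and one for the pressure.

- In the velocity graph, each element $T$ contributes an edge of weight $\mu_T$ between every two of its nodes, and an edge of weight $\alpha_T$ from each of its nodes to the ground. Boundary nodes are identified with the ground.
- In the pressure graph, $T$ contributes an edge of weight $1/\mu_T$ between every two of its nodes. For discontinuous pressures, $F$ contributes edges of weight $1/\mu_F$ between coincident nodes on its two sides, or between the two element values if $k=0$. The fixed node is the ground.

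Parallel edges are merged. Call the resulting grounded Laplacians $H_u$ and $H_p$. By elementwise norm equivalence and (2.4), they define norms equivalent to $\|\cdot\|_a$ and $|\cdot|_*$. Write

$$
\mathcal A=G+K,\qquad G=\begin{bmatrix}A_0&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}W&B^T\\-B&0\end{bmatrix},
$$

and let $H=C_1\operatorname{diag}(H_u,\dots,H_u,\theta^{-2}H_p)$, with the constant $C_1$ chosen so that $0\preceq G\preceq H$. Then $H$ is a grounded Laplacian with $O(n)$ nonzeros, and $\|\cdot\|_H$ is equivalent to $\|\cdot\|_{\mathcal E}$.

**LEMMA 2.2.** *The matrix $\mathcal A$ is nonsingular, and $\|H^{1/2}\mathcal A^{-1}H^{1/2}\|_2\lesssim1$.*

*Proof.* Suppose that

$$
|a(u,v)+c(u,v)+b(v,p)-b(u,q)|\le\|(v,q)\|_{\mathcal E}\qquad\text{for all }(v,q).
$$

It suffices to bound $X=\|u\|_a$ and $Y=|p|_*/\theta$ by constants. Taking $(v,q)=(u,p)$ gives $X^2\le X+Y$.

By (1.4) and (2.4), $|a(u,v)+c(u,v)|\lesssim\theta X\|v\|_0$. Taking $q=0$ and using (2.3), we find that $\theta Y\lesssim1+\theta X$. Hence $Y\lesssim1+X$ and $X^2\lesssim1+X$, which bounds both quantities. ∎

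## 3. Compressing the skew-symmetric part

The norm of $K$ relative to $H$ may be large. We now show that its large part is sparse, in the following sense.

**DEFINITION 3.1.** *A $(\Lambda,\eta)$-compression of a skew-symmetric matrix $K$ relative to $H$ is a sequence of skew-symmetric matrices $K^{(s)}$, $s=1,2,4,\dots$, such that $K^{(1)}=K$, the matrix $K^{(s)}$ has at most $\Lambda/s$ nonzeros, and*

$$
|x^T(K-K^{(s)})y|\le\eta s\,\|x\|_H\|y\|_H\qquad\text{for all }x,y.
$$

In particular, $K^{(s)}=0$ for $s>\Lambda$.

**3.1. The divergence.** We write $\partial_iv_i$ as the Jacobian determinant of $v_i$ and a second coordinate function, and then round that coordinate. The classical divergence structure of Jacobians controls the error.

**THEOREM 3.2.** *For each integer $s\ge1$ one can compute, in $O(n)$ operations, a bilinear form $b^{(s)}$ whose matrix has $O(n/s)$ nonzeros and for which*

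$$
|b(v,q)-b^{(s)}(v,q)|\lesssim s\,\|v\|_a|q|_*.\tag{3.1}
$$

*Proof.* We treat each component $v_i$ separately. Choose $l\ne i$, and put

$$
\sigma=(\partial_iv_i)e_l-(\partial_lv_i)e_i,\qquad\text{so that}\qquad \partial_iv_i=\sigma\cdot\nabla x_l.
$$

On each element $\operatorname{div}\sigma=0$. On a face, the normal component of $\sigma$ is a tangential derivative of $v_i$. It is therefore single valued on interior faces and zero on boundary faces. For any continuous piecewise linear $\zeta$, it follows that

$$
\int_\Omega q\,\sigma\cdot\nabla\zeta=-\sum_T\int_T\zeta\,\sigma\cdot\nabla q+\sum_F\int_F\zeta\,(\sigma\cdot n_F)[q].
$$

We may estimate $\sigma\cdot n_F$ from either side of $F$, and we choose the element $T$ with $\mu_T=\mu_F$. An inverse trace inequality gives $\mu_F\|\sigma\cdot n_F\|_F^2\lesssim\mu_T\|\nabla v\|_T^2$. The Cauchy–Schwarz inequality and (2.4) now yield

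$$
\Big|\int_\Omega q\,\sigma\cdot\nabla\zeta\Big|\lesssim\|\zeta\|_\infty\|v\|_a|q|_*,\tag{3.2}
$$

with no dependence on jumps in $\mu$.

For $t\in\{0,\dots,s-1\}$, let $\xi$ be the piecewise linear interpolant of $t+s\lfloor(x_l-t)/s\rfloor$. Then $\|x_l-\xi\|_\infty\le s$. The function $\xi$ is constant on $T$ unless $(\min_Tx_l,\max_Tx_l]$ contains an integer congruent to $t$ modulo $s$. This interval contains at most one integer. If we choose the least frequent residue $t$, then $\xi$ is nonconstant on at most a fraction $1/s$ of the elements.

Define the contribution of $v_i$ to $b^{(s)}$ to be $-\int_\Omega q\,\sigma\cdot\nabla\xi$. Only those elements contribute to its matrix, and (3.2) with $\zeta=x_l-\xi$ gives (3.1). ∎

When $s$ exceeds the number of elements we have $b^{(s)}=0$. Thus

$$
|b(v,q)|\lesssim n\,\|v\|_a|q|_*.\tag{3.3}
$$

**3.2. The convection.** This part of the argument is purely combinatorial. It adapts the tree decompositions of Spielman and Teng [23] and the greedy treatment of expanders by Kyng, Meierhans, and Probst Gutenberg [11]. We need two published results.

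*Low-stretch trees* [1]. Give edge $e$ of a connected graph with $\ell$ edges the resistance $1/c_e$. For a spanning tree, let $\mathrm{st}(e)$ be $c_e$ times the total resistance of the tree path between the ends of $e$. A tree with $\sum_e\mathrm{st}(e)=\widetilde O(\ell)$ can be found in $\widetilde O(\ell)$ operations.

*Expander decomposition* [22]. In $\widetilde O(\ell)$ operations, the vertices of an unweighted graph with $\ell$ edges can be partitioned so that at most half of the edges join different parts, and each part induces a graph $X$ of conductance at least $1/\widetilde O(1)$. By Cheeger's inequality, the degree matrix $D_X$ and Laplacian $L_X$ then satisfy

$$
\min_{t\in\mathbb R}\|u-t\mathbf 1\|_{D_X}^2\le\widetilde O(1)\,\|u\|_{L_X}^2.\tag{3.4}
$$

All our graphs have $\widetilde O(n)$ edges, and we run each randomized routine with failure probability at most a sufficiently large negative power of $n$.

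To an arc from $a$ to $b$ associate the matrix $\Gamma_{ab}=e_ae_b^T-e_be_a^T$, which is zero if $a=b$. Every skew-symmetric matrix is a sum $\sum_e\omega_e\Gamma_e$ with $\omega_e>0$. We regard it as a flow, which is conserved at a vertex exactly when the corresponding row sum vanishes.

For a walk $P=(a_0,\dots,a_l)$ put

$$
\Gamma_P=\sum_i\Gamma_{a_{i-1}a_i},\qquad V_P(u)=\sum_i|u_{a_i}-u_{a_{i-1}}|.
$$

If $P$ is closed, then $\Gamma_P\mathbf1=0$ and

$$
u^T\Gamma_Pv=\sum_i(u_{a_{i-1}}+u_{a_i}-2u_{a_0})(v_{a_i}-v_{a_{i-1}}),
$$

which is at most $V_P(u)V_P(v)$ in absolute value. Closing an arbitrary walk by one arc at most doubles $V_P$. Hence

$$
|u^T(\Gamma_P-\Gamma_{a_0a_l})v|\le4V_P(u)V_P(v),\qquad |u_{a_0}-u_{a_l}|\le V_P(u).\tag{3.5}
$$

Also, for a path in a weighted graph, $V_P(u)^2$ is at most the resistance of $P$ times $\|u\|_P^2$, where $\|u\|_P^2$ is the part of $u^TLu$ carried by the edges of $P$.

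To *reroute* an arc $e=(a,b)$ means to replace it by a path $P_1$ from $a$ to some vertex $a'$, a new arc $(a',b')$, and a path $P_2$ from $b'$ to $b$. This preserves row sums. Let

$$
V_e(u)=V_{P_1}(u)+|u_a-u_b|+V_{P_2}(u),
$$

and apply (3.5) to the walk from $a'$ through $a$ and $b$ to $b'$. With the Cauchy–Schwarz inequality, this gives the following rule.

> **(R)** If $\sum_e\omega_eV_e(u)^2\le\chi\|u\|_L^2$ for all $u$, then rerouting changes the bilinear form by at most $4\chi\|u\|_L\|v\|_L$. Moreover, the Laplacian of the new arcs, with weights $\omega_e$, is at most $\chi L$.

We first reduce the number of arcs, and afterwards the number of vertices.

**LEMMA 3.3.** *Let $Y=\sum_e\omega_e\Gamma_e$ consist of $\ell$ arcs on $t$ vertices, with $Y\mathbf1=0$. Let $L$ be the Laplacian with weights $\omega_e$. In $\widetilde O(\ell)$ operations one can find a skew-symmetric $Y'$ with $\widetilde O(t)$ nonzeros such that, with high probability,*

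$$
|u^T(Y-Y')v|\le\widetilde O(1)\,\|u\|_L\|v\|_L\qquad\text{for all }u,v.
$$

*Proof.* Take a maximum-weight spanning forest. Let $\mathcal F_j$ be the subforest of edges with weight at least $\ell^22^j$, and choose a representative vertex in each of its components. An arc belongs to class $j$ if $2^{j-1}<\omega_e\le2^j$. Reroute it along $\mathcal F_j$ so that the new arc joins representatives.

Each path used has resistance at most $1/(\ell\omega_e)$. Therefore

$$
\sum_e\omega_eV_e(u)^2\le3\sum_{e=(a,b)}\Big(\frac2\ell\|u\|_L^2+\omega_e(u_a-u_b)^2\Big)=9\|u\|_L^2,
$$

and (R) applies with $\chi=9$. Discard new arcs that are loops.

The forest path between the ends of an arc of class $j$ has all its weights above $2^{j-1}$. Thus each component of $\mathcal F_j$ met by a remaining arc of that class is incident with a forest edge of weight in $(2^{j-1},\ell^22^j)$. A forest edge lies in $O(\log 2\ell)$ of these ranges. Summed over the classes, the number of vertices in use is consequently $\widetilde O(t)$.

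Within each class, merge parallel arcs, adding their weights and retaining their net flow. Split the result into $O(\log2\ell)$ simple graphs, in each of which the weights agree within a factor of two. Apply the expander decomposition to each graph, and repeat on the edges between parts until none remain. This partitions the edges into graphs $X$ with $\widetilde O(t)$ vertices in total, each satisfying the weighted form of (3.4).

Let $Y_X$ be the flow on $X$. Its row sums add to zero. Repeatedly send flow directly from a vertex with positive row sum to one with negative row sum, exhausting one of them each time. The resulting $Y_X'$ has the same row sums as $Y_X$, and no more arcs than $X$ has vertices.

The matrix $Y_X-Y_X'$ annihilates constants, and its absolute row sums are at most twice the weighted degrees. We may therefore subtract constants from $u$ and $v$ and use (3.4) to obtain

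$$
|u^T(Y_X-Y_X')v|\le\widetilde O(1)\,\|u\|_{L_X}\|v\|_{L_X}.
$$

Let $Y'$ be the sum of the $Y_X'$ and the flow placed on the forest. Since $\sum_XL_X\preceq9L$, it has the required accuracy and sparsity.

The representatives are found during Kruskal's algorithm. The forest flow is recovered from $Y'\mathbf1=0$ in one pass from the leaves, so the paths need not be listed. ∎

**THEOREM 3.4.** *Let $L$ be the Laplacian of a connected graph with $\ell$ edges. Let $Y$ be skew-symmetric, with $Y\mathbf1=0$ and $|Y_{ab}|\le|L_{ab}|$. For any $s\ge1$ one can find, in $\widetilde O(\ell)$ operations, a skew-symmetric $Y^{(s)}$ with $\widetilde O(\ell/s)$ nonzeros such that, with high probability,*

$$
|u^T(Y-Y^{(s)})v|\le\widetilde O(s)\,\|u\|_L\|v\|_L\qquad\text{for all }u,v.
$$

*Proof.* Take a rooted low-stretch tree, and give vertex $a$ the load $\sum_{e\ni a}\mathrm{st}(e)$. Working from the leaves, mark a vertex whenever its load, together with that of the unmarked components immediately below it, exceeds $s$. Then close the marked set under lowest common ancestors, which at most doubles its size.

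There are now $\widetilde O(\ell/s)$ marked vertices. Each component $X$ left by deleting them has load at most $s$ and is adjacent to at most two marked vertices.

Write $Y=\sum_e\omega_e\Gamma_e$ with $\omega_e\le c_e$. Reroute $e=(a,b)$ along its tree path, taking $a'$ and $b'$ to be the first and last marked vertices on that path. If there are none, take $a'=b'=b$. Then

$$
\omega_eV_e(u)^2\le3\,\mathrm{st}(e)\big(\|u\|_{P_1}^2+\|u\|_{P_2}^2\big)+3c_e(u_a-u_b)^2.
$$

A tree edge touching $X$ can lie on $P_1$ only if $a\in X$, and on $P_2$ only if $b\in X$. Tree edges between two marked vertices are not used. Hence (R) applies with $\chi=3s+3\le6s$.

Apart from loops, the new arcs join marked vertices, so the flow placed on the tree is conserved at every unmarked vertex. On the edges touching $X$, this flow is therefore either zero or a constant $\varphi_X>0$ along the path $P_X$ between the two marked neighbors of $X$. Summing the flow times the resistance over the edges of this path gives

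$$
\varphi_X\sum_{g\in P_X}c_g^{-1}\le\sum_{a\in X}\sum_{e\ni a}\mathrm{st}(e)\le s.
$$

It follows that $\sum_X\varphi_XV_{P_X}(u)^2\le s\|u\|_L^2$. By (3.5), replacing each $P_X$ by a single arc changes the form by at most $4s\|u\|_L\|v\|_L$.

We are left with a conserved flow of $O(\ell)$ arcs on the marked vertices, whose Laplacian is at most $7sL$. Lemma 3.3 applied to this flow gives $Y^{(s)}$. Stretches and the vertices $a',b'$ are found by ancestor queries, and the tree flow is again recovered from conservation. ∎

**COROLLARY 3.5.** *For the matrices $K$ and $H$ of section 2.2, a compression with $\Lambda=\widetilde O(n)$ and $\eta=\widetilde O(\theta)$ can be computed, with high probability, in $\widetilde O(n)$ operations.*

*Proof.* Theorem 3.2 handles the blocks $B^T$ and $-B$. The factor $\theta$ comes from the scaling in (2.2).

For one velocity component, $W_{ab}=\int_\Omega(w\cdot\nabla\varphi_b)\varphi_a$, where the $\varphi_a$ are the nodal basis functions. Extend this matrix to the ground vertex $0$ by

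$$
W_{a0}=-W_{0a}=\sum_{b\in\partial\Omega}\int_\Omega(w\cdot\nabla\varphi_b)\varphi_a.
$$

The nodal functions sum to one, so each row $a\neq0$ sums to zero. By skew-symmetry, so does row $0$. By (1.4), every entry is at most $O(\theta)$ times the weight of the corresponding edge in the velocity graph.

Apply Theorem 3.4 after scaling, and delete the ground row and column. Only $O(\log n)$ values of $s$ are needed before all the approximations vanish. ∎

## 4. A multirate iteration

**4.1. The basic iteration.** Let $P_0=I,P_1,\dots,P_{J-1}$ be the coordinate projectors onto nested index sets $\mathcal I_0\supseteq\mathcal I_1\supseteq\cdots$. Consider

$$
\Big(I+\sum_{j=0}^{J-1}E_j\Big)y^*=f,\qquad E_j=-E_j^T=P_jE_jP_j,\qquad \|E_j\|_2\le\kappa_j:=\kappa2^j,\tag{4.1}
$$

where $\kappa$ is a positive integer. A standard Krylov method applies every $E_j$ equally often. We wish to apply $E_j$ only about $\kappa_j$ times.

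Algorithm 1 runs a step of Tseng's forward–backward–forward method [24] on each level, with a separate clock for each. Using different operators at different rates is the purpose of sliding methods in optimization [14]. The idea of doing so without reducing the error separately on each level, which would lose a constant factor per level, is borrowed from the composition of transducers in [3].

> **Algorithm 1: multirate iteration for (4.1).**
>
> Set $z_j=0$ for all $j$. Let $t$ run from $0$ to $2J$.
>
> At each time, let $y(t)$ solve the diagonal system
> $$y+\sum_j\big[\kappa_j(P_jy-z_j)+E_jz_j\big]=f.$$
>
> Whenever $t$ is a positive multiple of $1/\kappa_j$, set
> $$\bar y_j=\kappa_j\int_{t-1/\kappa_j}^tP_jy(t')\,dt',\qquad z_j\leftarrow\bar y_j-\kappa_j^{-1}E_j(\bar y_j-z_j).$$
>
> Return $\widehat y=(2J)^{-1}\int_0^{2J}y(t)\,dt$.

The function $y(t)$ is piecewise constant, so all the integrals are finite sums.

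**THEOREM 4.1.** *The output of Algorithm 1 is linear in $f$ and satisfies $\|\widehat y-y^*\|_2\le\frac12\|y^*\|_2$. Its computation requires $O(J\kappa_j)$ products with $E_j$ for each $j$, and $O\big(J^2\sum_j\kappa_j(1+|\mathcal I_j|)\big)$ other operations.*

*Proof.* Linearity is clear. Put $e=y-y^*$, $\zeta_j=z_j-P_jy^*$, and $X_j=E_j/\kappa_j$. Each $\zeta_j$ is supported on $\mathcal I_j$. Subtract (4.1) from the equation for $y$, and take the inner product with $e$. This gives

$$
\|e\|_2^2+\sum_j\kappa_j\langle P_je,\;P_je-\zeta_j+X_j\zeta_j\rangle=0.\tag{4.2}
$$

Consider one step of level $j$, during which $\zeta_j$ is constant, and let $\bar e$ be the mean of $P_je$ over this step. The update is $\zeta_j^+=\bar e-X_j(\bar e-\zeta_j)$. Since $X_j$ is skew-symmetric and $\|X_j\|_2\le1$,

$$
\begin{aligned}
\|\zeta_j^+\|_2^2&\le\|\bar e\|_2^2+2\langle\bar e,X_j\zeta_j\rangle+\|\bar e-\zeta_j\|_2^2\\
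&=\|\zeta_j\|_2^2+2\langle\bar e,\;\bar e-\zeta_j+X_j\zeta_j\rangle\\
&\le\|\zeta_j\|_2^2+2\kappa_j\int_{\rm step}\langle P_je,\;P_je-\zeta_j+X_j\zeta_j\rangle\,dt.
\end{aligned}
$$

The last line is Jensen's inequality. Sum over all steps of all levels and use (4.2). Initially $\zeta_j=-P_jy^*$, so

$$
2\int_0^{2J}\|e\|_2^2\,dt\le\sum_j\|P_jy^*\|_2^2\le J\|y^*\|_2^2.
$$

A second application of Jensen's inequality gives $\|\widehat y-y^*\|_2^2\le\frac14\|y^*\|_2^2$.

Level $j$ takes $2J\kappa_j$ steps. Each needs two products with $E_j$ if we store $E_jz_j$. When $j$ is the lowest level updated at a given time, $y$ changes only on $\mathcal I_j$. We keep a running integral for each coordinate, and bring it up to date only on $\mathcal I_j$. Updating $y$ and the required means then costs $O(J(1+|\mathcal I_j|))$ operations. ∎

**4.2. Reduction to the basic iteration.** We reach the form (4.1) by using the approximate partial Cholesky factorization of Durfee, Kyng, Peebles, Rao, and Sachdeva [8], which extends [12]. With the ground kept among the uneliminated vertices, their result reads as follows.

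*Partial factorization.* Let $H$ be a grounded Laplacian with $\ell$ nonzeros, let $\mathcal I$ be a set of indices, and let $0<\delta\le1/2$. In $\widetilde O(\ell\delta^{-2})$ operations one can compute an ordering with $\mathcal I$ last and a matrix

$$
\widetilde H=\begin{bmatrix}R_1&R_2\end{bmatrix}^T\begin{bmatrix}R_1&R_2\end{bmatrix}+\begin{bmatrix}0&0\\0&H'\end{bmatrix}
$$

in factored form, such that $e^{-\delta}H\preceq\widetilde H\preceq e^\delta H$ with high probability. Here $R_1$ is upper triangular, $[R_1\ R_2]$ has $\widetilde O(\ell\delta^{-2})$ nonzeros, and $H'$ is a grounded Laplacian with $\widetilde O(|\mathcal I|\delta^{-2})$ nonzeros.

The next theorem does not refer to a mesh. Its logarithmic factors are in $\Lambda$.

**THEOREM 4.2.** *Let $H$ be a grounded Laplacian, let $0\preceq G\preceq H$, and let $K$ be skew-symmetric. Suppose that each has at most $\Lambda$ nonzeros, that a $(\Lambda,\eta)$-compression of $K$ is given, and that*

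$$
\|H^{1/2}(G+K)^{-1}H^{1/2}\|_2\le\gamma,\qquad \gamma,\eta\ge1.
$$

*After $\widetilde O(\Lambda)$ operations of randomized preprocessing, the following holds with high probability. For every $0<\epsilon\le1/2$ there is a matrix $M_\epsilon$ with*

$$
\|x-M_\epsilon(G+K)x\|_H\le\epsilon\|x\|_H\qquad\text{for all }x,
$$

*which can be applied in $\widetilde O(\gamma^3\eta\Lambda\log(1/\epsilon))$ operations.*

*Proof.* Let $J$ be the least integer with $2^J>\Lambda$. Let $\mathcal I_0$ contain all indices. For $j\ge1$, let $\mathcal I_j$ contain the indices of the nonzero rows of the matrices $K^{(2^i)}$, $i\ge j$. These sets are nested, $|\mathcal I_j|\le2\Lambda/2^j$, and $\mathcal I_J$ is empty.

Starting from $H$, apply the partial factorization successively with the sets $\mathcal I_1,\dots,\mathcal I_J$ and with $\delta=1/(2J)$. Stack the computed rows and multiply by $e^{1/4}$. This gives an upper triangular $R$ with

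$$
H\preceq R^TR\preceq3H.
$$

The input to the stage that eliminates $\mathcal I_j\setminus\mathcal I_{j+1}$ has $\widetilde O(\Lambda/2^j)$ nonzeros. Hence so does the trailing block of $R$ indexed by $\mathcal I_j$.

Put

$$
\widehat G=R^{-T}GR^{-1},\qquad \widehat K=R^{-T}KR^{-1}=\sum_{j=0}^{J-1}E_j,\qquad E_j=R^{-T}\big(K^{(2^j)}-K^{(2^{j+1})}\big)R^{-1}.
$$

Then $0\preceq\widehat G\preceq I$, $\|(\widehat G+\widehat K)^{-1}\|_2\le3\gamma$, and $\|E_j\|_2\le3\eta2^j$. Because $R$ is triangular, $E_j$ is supported on $\mathcal I_j\times\mathcal I_j$. A product with it uses only the corresponding trailing block of $R$, and costs $\widetilde O(\Lambda/2^j)$ operations.

Theorem 4.1 with $\kappa=\lceil3\eta\rceil$ therefore halves the error in a system with matrix $I+\widehat K$, at a cost of $\widetilde O(\eta\Lambda)$. Repeating it $l$ times on the residual gives a matrix $M$ with

$$
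\|I-M(I+\widehat K)\|_2\le2^{-l}.\tag{4.3}
$$

It remains to show that $I+\widehat K$ is a good preconditioner for $\widehat G+\widehat K$. The error matrix of the exact iteration is $\Phi=(I+\widehat K)^{-1}(I-\widehat G)$. If $e'=\Phi e$, then

$$
\|e'\|_2^2+\|\widehat Ke'\|_2^2=\|(I-\widehat G)e\|_2^2\le\|e\|_2^2-\|\widehat Ge\|_2^2.
$$

Moreover, $(\widehat G+\widehat K)e'=(I-\widehat G)(\widehat Ge+\widehat Ke')$. Consequently

$$
\|e'\|_2^2\le18\gamma^2\big(\|\widehat Ge\|_2^2+\|\widehat Ke'\|_2^2\big)\le18\gamma^2\big(\|e\|_2^2-\|e'\|_2^2\big),
$$

and $\|\Phi\|_2\le1-1/(38\gamma^2)$. Finally,

$$
I-M(\widehat G+\widehat K)=\Phi+\big(I-M(I+\widehat K)\big)(I-\Phi).
$$

By (4.3), a choice $l=O(\log2\gamma)$ makes the norm of this matrix at most $1-1/(76\gamma^2)$. Thus $O(\gamma^2\log(1/\epsilon))$ Richardson steps from zero define the required $M_\epsilon$. ∎

## 5. Solvers and null-space preconditioners

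**5.1. The saddle point system.** We can now prove the main result.

**THEOREM 5.1.** *Under the assumptions of section 2.1, a randomized algorithm uses $\widetilde O(n)$ operations of preprocessing, after which the following holds with probability at least $1-1/n$. For every $0<\epsilon\le1/2$ and every right-hand side of (1.1), it computes an approximation $\widetilde{\boldsymbol x}$ with*

$$
\|\widetilde{\boldsymbol x}-\boldsymbol x\|_{\mathcal E}\le\epsilon\|\boldsymbol x\|_{\mathcal E}
$$

*in $\widetilde O\big((1+\mathrm{Pe})\,n\log(1/\epsilon)\big)$ operations. The approximation is linear in the right-hand side.*

*The constants depend only on $d,r,k,\varrho,\beta$. If $r\ge k+d$, they depend only on $d,r,\varrho$.*

*Proof.* Apply Theorem 4.2 to the matrices of section 2.2. Lemma 2.2 gives $\gamma=O(1)$, and Corollary 3.5 gives $\Lambda=\widetilde O(n)$ and $\eta=\widetilde O(1+\mathrm{Pe})$. The norms $\|\cdot\|_H$ and $\|\cdot\|_{\mathcal E}$ are equivalent, and a union bound over the randomized routines gives the stated probability. The last assertion follows from Lemma 2.1(a). ∎

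**5.2. $\mathcal F$-matrices.** Now let $k=0$ and $r\ge d$. We first change the velocity basis so that $B$ becomes an incidence matrix.

For each interior face $F$, let $\psi_F$ be the multiple of $\phi_Fn_F$ with unit flux through $F$. It vanishes on every other face. Use it to replace one Lagrange basis function, chosen at a node interior to $F$ and in a component where $|n_F|$ has its largest entry. From each remaining basis function, subtract the multiples of the $\psi_F$ that make all its face fluxes zero. Both changes of basis, and their inverses, can be applied in $O(n)$ operations.

In the new basis, $B$ is the reduced incidence matrix of the dual graph of the mesh, padded with zero columns. Thus (1.1) has the structure of an $\mathcal F$-matrix, although $A$ may be nonsymmetric. Let $B_1$ consist of the columns of a minimum spanning tree of the dual graph with weights $\mu_F$. Solves with $B_1$ and $B_1^T$ cost $O(n)$ operations.

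With the unknowns ordered as $(\boldsymbol u_1,\boldsymbol p,\boldsymbol u_2)$, block elimination gives

$$
\mathcal A=\mathcal L\begin{bmatrix}\widehat A&0\\0&N\end{bmatrix}\mathcal U,\qquad \widehat A=\begin{bmatrix}A_{11}&B_1^T\\-B_1&0\end{bmatrix},
$$

where $\mathcal L$ and $\mathcal U$ are unit block triangular. Put $\mathcal D=\operatorname{diag}(\widehat A,\widetilde N)$. The lower-null, upper-null, and constraint preconditioners of [18] are $\mathcal L\mathcal D$, $\mathcal D\mathcal U$, and $\mathcal L\mathcal D\mathcal U$, respectively.

**THEOREM 5.2.** *Let $k=0$ and $r\ge d$, and suppose that the preprocessing of Theorem 5.1 succeeds. For every $0<\epsilon\le1/2$ there is a nonsingular $\widetilde N$ such that*

$$
\|Z(I-\widetilde N^{-1}N)y\|_a\le\epsilon\|Zy\|_a\qquad\text{for all }y.\tag{5.1}
$$

*The matrix $\widetilde N^{-1}$, and the inverse of each of the three preconditioners, can be applied in $\widetilde O((1+\mathrm{Pe})\,n\log(1/\epsilon))$ operations. All eigenvalues of the three preconditioned matrices satisfy $|\lambda-1|\le\epsilon$.*

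*Proof.* Let $E=[0\ I]^T$, so that $E^TZ=I$ and

$$
v-ZE^Tv=\begin{bmatrix}B_1^{-1}Bv\\0\end{bmatrix}.
$$

For a tree face $F$, the coefficient of $\psi_F$ in this vector is $\pm b(v,\mathbf1_X)$, where $X$ is the set of elements that $F$ separates from the ground in the tree. Since the tree is minimal, every face $F'$ leaving $X$ has $\mu_{F'}\ge\mu_F$. Hence $|\mathbf1_X|_*^2\lesssim n/\mu_F$.

The $\psi_F$ have boundedly overlapping supports, and $\|\psi_F\|_a^2\lesssim\|\psi_F\|_0^2\lesssim\mu_F$. Together with (3.3), this gives

$$
\|ZE^Tv\|_a\lesssim n^2\|v\|_a.\tag{5.2}
$$

Given $g=Ny$, consider (1.1) with right-hand side $(Eg,0)$. Its velocity is $u=Zy$. The right-hand side vanishes in the tree coordinates, so on a tree face the pressure satisfies

$$
|[p]|=|a(u,\psi_F)+c(u,\psi_F)|\lesssim\theta\mu_F^{1/2}\|u\|_a.
$$

The tree path between the two sides of any other face $F'$ uses only faces with $\mu_F\le\mu_{F'}$. Thus $|[p]|\lesssim n\theta\mu_{F'}^{1/2}\|u\|_a$ on $F'$, and

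$$
\|(u,p)\|_{\mathcal E}\lesssim n^{3/2}\|u\|_a.\tag{5.3}
$$

Let $\widetilde u$ be the velocity computed by Theorem 5.1 with tolerance $c_1\epsilon n^{-4}$, and define $\widetilde N^{-1}g=E^T\widetilde u$. This map is linear. For a small enough constant $c_1$, estimates (5.2) and (5.3) give (5.1), which also shows that the map is invertible. The tighter tolerance adds only a logarithmic factor to the cost.

As in [18], block triangularity shows that the eigenvalues of each preconditioned matrix are $1$ and those of $\widetilde N^{-1}N$. The latter lie within $\epsilon$ of one by (5.1). All remaining operations in the preconditioners are sparse products and tree solves. ∎

Since (5.1) is a norm bound, it controls convergence as well as eigenvalues.

**COROLLARY 5.3.** *In the setting of Theorem 5.2, apply Richardson iteration with the constraint preconditioner. From the first step onward the iterates satisfy the constraint exactly, and each further step multiplies the $\|\cdot\|_a$ norm of the velocity error by at most $\epsilon$.*

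*Proof.* The error matrix is $\mathcal U^{-1}\operatorname{diag}(0,I-\widetilde N^{-1}N)\,\mathcal U$, and the velocity part of the last block column of $\mathcal U^{-1}$ is $Z$. After $j\ge1$ steps the velocity error is therefore $Z(I-\widetilde N^{-1}N)^je_2$, where $e_2$ is the initial error in $\boldsymbol u_2$. The result follows from $BZ=0$ and (5.1). ∎

**5.3. Discussion.** For constant viscosity, a bounded value of $\mathrm{Pe}$ allows Reynolds numbers up to order $\operatorname{diam}(\Omega)/h$. For an implicit time step, $\mathrm{Pe}$ is at most the Courant number. When $\mathrm{Pe}$ is large our bound grows linearly with it, and we do not claim that this dependence is optimal.

The wind must be exactly divergence free. In a Picard iteration with $k=0$, this can be arranged by using the lowest-order Raviart–Thomas interpolant of a velocity that satisfies the discrete constraint. Corollary 5.3 supplies such velocities.

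The proofs use the form $a$ only up to spectral equivalence. By Korn's first inequality they therefore also cover the strain-rate form of the viscous term, but then the constants depend on $\max\nu/\min\nu$. Independence of the contrast is proved only for the gradient form in (1.2). Graded meshes, outflow conditions, and Newton's linearization are not covered.

## 6. Conclusion

On quasi-uniform meshes, Oseen–Brinkman systems with Dirichlet conditions, a locally stable element pair, and bounded mesh Péclet number can be solved in nearly linear time. When $r\ge k+d$, the bound is uniform over domains, divergence-free winds, and elementwise coefficients in (1.2). For the associated $\mathcal F$-matrices it provides an accurate approximation to the null-space matrix that is applied without forming that matrix.

These are complexity bounds in exact arithmetic. We have not optimized the logarithmic factors, and we report no numerical experiments. A rounding error analysis and a practical implementation remain to be developed.
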